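# The level-by-level price of non-crossing quantile curves

Claude

*Autonomous unpublished manuscript*

**Summary.** Rearrangement and isotonization remove crossings between estimated quantile curves and reduce the error summed over all levels, but they can ruin the estimate at a particular level. We determine how much must be lost at an individual level. From $K$ arbitrary $[0,1]$-valued curves at equally spaced levels and $n$ further independent observations, we construct non-crossing curves whose expected check loss exceeds that of the initial curve by $O(K/n)$ at every level, with no assumption on the distribution. The excess is $O(\log K/n)$ if the conditional density is at least a constant $c>0$ on $[0,1]$. A matching lower bound identifies the smallest possible excess up to universal constants, jointly in $n$, $K$ and $c\in[0,1/4]$. It follows that, under such a density bound and for any class of $[0,1]$-valued curves, one non-crossing estimate is asymptotically minimax for the excess check loss, including the constant, at every level in $(c,1-c)$ where the minimax risk varies regularly with index greater than $-1$. A sequential version has a cumulative excess loss that is bounded in time, at each level and for every data sequence.

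*Keywords*: Check function; Crossing quantile curves; Isotonic regression; Minimax risk; Oracle inequality; Rearrangement

## 1. Introduction

Most estimates of a conditional quantile curve follow Koenker and Bassett (1978) in treating one level $p\in(0,1)$ at a time. They minimize an empirical version of $E[\rho_p\{Y-g(X)\}]$, where $\rho_p(z)=z(p-\mathbf 1\{z<0\})$ is the check function. This allows the model, the variables and the amount of smoothing to be chosen separately for each level. It also allows the fitted curves to cross.

Dette and Volgushev (2008) removed the crossings by inverting and monotonizing an estimate of the conditional distribution function $F(y|x)$ in a single step. For smooth distributions and local constant or local linear weights they showed that, at each fixed level, this leaves the first-order bias and variance unchanged. We ask whether this reflects a general principle. *Can an arbitrary collection of quantile estimates be made non-crossing without harming any one of them?* We measure the harm done by replacing a curve $f$ with a curve $g$ by

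$$
D_p(g,f)=E[\rho_p\{Y-g(X)\}-\rho_p\{Y-f(X)\}]=E\int_{f(X)}^{g(X)}\{F(y|X)-p\}\,dy. \tag{1.1}
$$

Here $(X,Y)$ is a new observation and the bounded curves $f$ and $g$ are held fixed.

The standard remedies do not answer this question. Sorting and isotonic regression reduce errors that are summed over the levels (Chernozhukov *et al.*, 2009, 2010; Fakoor *et al.*, 2023), but they may do so by moving error from a poor curve to a good one. For example, let $X$ take the values $-1,0,1$ with probabilities $1/12,1/12,10/12$. Let $Y=\sigma(X)U$, where $\sigma$ takes the values $1,1,10$ and $U$ is independent of $X$ and uniform on $[-1/2,1/2]$. The linear model is correct for the median, which is $0$. The first-order conditions show that the linear regression quantile at level $0.6$ converges to $0.4+0.45x$, which equals $-0.05$ at $x=-1$. After the two fits are sorted, the median estimate at this point converges to $-0.05$. After isotonic regression it converges to $-0.025$. A correctly specified, $\sqrt n$-consistent estimate has become inconsistent.

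Many authors have built the ordering into a particular estimate; see He (1997), Yu and Jones (1998), Hall *et al.* (1999), Takeuchi *et al.* (2006), Bondell *et al.* (2010), Shen *et al.* (2022) and Ghoshal and Chatterjee (2026). Each of these approaches is tied to a model or a fitting method.

This paper gives an answer that applies to every method. In Section 2 we construct non-crossing curves by a sequence of weighted isotonic regressions, with weights learned from $n$ held-out observations. Section 3 contains the results. For $K$ equally spaced levels, initial curves with values in $[0,1]$ and a lower bound $c\in[0,1/4]$ on the conditional density there, the smallest value of $\max_jE D_{p_j}$ that can be guaranteed has the exact order

$$
\psi(n,K,c)=\min\left\{\frac Kn,\ \frac{\log(2+cK)}{cn},\ \sqrt{\frac{\log(2+K/\sqrt n)}{n}},\ 1\right\}. \tag{1.2}
$$

The case $c=0$ imposes no assumption, and the second term is then omitted. Neither the dimension of $X$ nor the complexity or accuracy of the curves enters. For fixed $K$, or for fixed $c>0$ and polynomially many levels, this price is negligible compared with non-parametric risks. Section 4 compares the results with earlier work, and Appendix A contains the proofs.

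The closest earlier results are those of Gibbs and Tibshirani (2025), for binary responses, and Kim *et al.* (2026), for quantiles. They also control each level separately, with an error of order $n^{-1/2}$ up to logarithms. An error of that size exceeds, for instance, the risk $n^{-4/5}$ of a local linear fit, so it cannot show that the fit is preserved. Formula (1.2) shows that it is unavoidable only when there are at least of order $\sqrt n$ levels and $c$ is close to $0$, or when $K$ is extremely large.

## 2. Non-crossing estimates by weighted isotonization

Let $0<p_1<\dots<p_K<1$, where $K\ge2$, and put $\Delta=\min_j(p_{j+1}-p_j)$. The initial curves are measurable functions $f_1,\dots,f_K$ from an arbitrary measurable space to $[0,1]$. They are regarded as fixed; in applications they come from a separate part of the sample. The pairs $(X_t,Y_t)$, $t=1,\dots,n$, are independent copies of $(X,Y)$. The response is real valued and need not be bounded or integrable.

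The idea is visible with two levels. Suppose that $a_1=f_1(X)>a_2=f_2(X)$, replace both values by a weighted mean $v$, and put $\tau=(p_1+p_2)/2$. By convexity the loss at level $p_j$ increases by at most

$$
(\mathbf 1\{Y\le v\}-p_j)(v-a_j)=(\mathbf 1\{Y\le v\}-\tau)(v-a_j)-\tfrac{\Delta}{2}|v-a_j|.
$$

The first terms on the right have weighted sum zero, so they form a bet between the two levels. The second term is a certain gain for both. If we raise the weight of the level that has been losing, at a rate proportional to $\Delta$, the certain gain pays for the fluctuations of the bet. With many levels we arrange these bets in a tree, so that distant levels can use higher rates.

*Pooling.* Let $I$ be a set of consecutive indices, let $a_j$ $(j\in I)$ lie in an interval $\mathcal Y$, and let $\Gamma_j$ be continuous and strictly increasing on $\mathcal Y$. The value of a set $B\subset I$ of consecutive indices, called a pool, is the unique solution $v_B\in\mathcal Y$ of

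$$
\sum_{j\in B}\{\Gamma_j(v_B)-\Gamma_j(a_j)\}=0. \tag{2.1}
$$

Start with singletons. As long as some pool has a larger value than its right neighbour, unite the leftmost such pair. Finally let $v_j$ be the value of the pool containing $j$. The vector $v$ is non-decreasing and lies between $\min a_j$ and $\max a_j$. For $\Gamma_j(y)=w_jy$ this is the algorithm of Ayer *et al.* (1955) for isotonic regression with weights $w_j$.

*Blocks.* Fix an integer $M\in\{1,\dots,K\}$. We use two kinds of blocks of indices.

(a) A *leaf* is a non-empty set $I=\{iM+1,\dots,(i+1)M\}\cap\{1,\dots,K\}$. For $j\in I$ put $d_{Ij}=M$ and $\tau_{Ij}=p_j$.

(b) There is one *junction* for each multiple $k$ of $M$ with $0<k<K$. If $k=2^liM$ with $i$ odd, the junction has height $l$ and index set $I=\{k-2^lM+1,\dots,k+2^lM\}\cap\{1,\dots,K\}$. For $j\in I$ put

$$
d_{Ij}=\max(|2j-2k-1|,M),\qquad \tau_{Ij}=(p_k+p_{k+1})/2.
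$$

In each block, index $j$ has a rate $\eta_{Ij}$ and a weight $W_{Ij}$, with

$$
\eta_{Ij}=\Delta d_{Ij}/4,\qquad W_{Ij}=d_{Ij}^{-2}\ \text{ initially}. \tag{2.2}
$$

Since $d_{Ij}\le2(K-1)$ and $(K-1)\Delta<1$, we have $\eta_{Ij}<1/2$.

*The estimate.* At step $t$ the current weights define a map $T_t$ on $[0,1]^K$. It visits the leaves first and then the junctions in order of increasing height. Each block $I$ replaces the current coordinates $(a_j)_{j\in I}$ by their pooled values $(v_j)_{j\in I}$, computed with $\Gamma_j(y)=\eta_{Ij}W_{Ij}y$. By induction on the height, the input of the junction at $k$ is non-decreasing on each side of $k$, and the final output is non-decreasing.

We apply $T_t$ to $f(X_t)=(f_1(X_t),\dots,f_K(X_t))$. Each block then updates its weights, using its own input and output:

$$
W_{Ij}\leftarrow W_{Ij}\big[1+\eta_{Ij}(\mathbf 1\{Y_t\le v_j\}-\tau_{Ij})(v_j-a_j)\big]. \tag{2.3}
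$$

The factor is at least $1/2$. The estimate is

$$
(\hat q_1(x),\dots,\hat q_K(x))=\frac1n\sum_{t=1}^nT_t\{f(x)\}. \tag{2.4}
$$

*Remark 1.* The curves (2.4) are ordered at every $x$. They coincide with the initial curves at every $x$ where those are already ordered. One evaluation of $T_t$ takes $O(K\log K)$ operations.

*Remark 2.* If the initial curves lie in a band $[l(x),l(x)+B]$, the procedure can be applied to $\{Y-l(X)\}/B$, and the bounds below are multiplied by $B$. Unbounded curves can be treated through an auxiliary distribution function $G$, as in Dette and Volgushev (2008). The loss is then

$$
L_{p,G}(a,y)=\rho_p\{G(y)-G(a)\}. \tag{2.5}
$$

Up to scale and regularity conditions, these are all the bounded consistent scoring functions for a quantile (Ehm *et al.*, 2016).

*Remark 3.* One run can cover many functions $G$ at once. Take $M=1$ and fix a continuous distribution function $G_0$ that is strictly increasing on an interval $\mathcal Y$, possibly $\mathbb R$. Replace each weight by a function $W_{Ij}(y)$, initially equal to $d_{Ij}^{-2}$. Pool and update with

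$$
\begin{aligned}
\Gamma_j(v)&=\eta_{Ij}\int\mathbf 1\{y<v\}\,W_{Ij}(y)\,dG_0(y),\\
W_{Ij}(y)&\leftarrow W_{Ij}(y)\big[1+\eta_{Ij}(\mathbf 1\{Y_t\le v_j\}-\tau_{Ij})(\mathbf 1\{y<v_j\}-\mathbf 1\{y<a_j\})\big].
\end{aligned}\tag{2.6}
$$

The weights remain positive step functions, so each $\Gamma_j$ is continuous and strictly increasing on $\mathcal Y$. This version is studied in Theorem 4.

## 3. Risk bounds

For $c\ge0$ we consider the condition

$$
F(y'|x)-F(y|x)\ge c\,(y'-y)\qquad\text{for all }x\text{ and }0\le y\le y'\le1. \tag{3.1}
$$

It holds if the conditional density is at least $c$ on $[0,1]$, and it always holds with $c=0$.

**Theorem 1.** Let $f_1,\dots,f_K$ take values in $[0,1]$ and assume (3.1). Put $b=0$ if $M=1$, and $b=(M\Delta-c)_+$ otherwise. For every $j$ and every $u>0$, the estimate (2.4) satisfies

$$
E\,D_{p_j}(\hat q_j,f_j)\le\frac{20(3+\log M)}{nM\Delta}+b, \tag{3.2}
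$$

$$
P\left\{D_{p_j}(\hat q_j,f_j)>\frac{20(3+\log M+u)}{nM\Delta}+b\right\}\le e^{-u}. \tag{3.3}
$$

In particular, $M=1$ gives $E\,D_{p_j}(\hat q_j,f_j)\le60/(n\Delta)$ for every distribution of $(X,Y)$.

To show that these bounds cannot be improved, take $p_j=j/(K+1)$ and let the covariate space be $[0,1]$. A *rule* maps the initial curves and the $n$ observations, possibly with randomization, to $[0,1]$-valued curves $\hat q_1\le\dots\le\hat q_K$. Define the price of non-crossing by

$$
\Pi(n,K,c)=\inf_{\text{rules}}\ \sup_{P,f}\ \max_{1\le j\le K}E\,D_{p_j}(\hat q_j,f_j).
$$

The supremum is over all distributions satisfying (3.1) and all $[0,1]$-valued initial curves.

**Theorem 2.** Let $n\ge1$, $K\ge2$ and $0\le c\le1/4$.

(a) There are universal constants $C_1,C_2>0$ such that, with $\psi$ as in (1.2),

$$
C_1\,\psi(n,K,c)\le\Pi(n,K,c)\le C_2\,\psi(n,K,c).
$$

The upper bound is attained by (2.4) on any covariate space, with $M$ depending only on $(n,K,c)$. The lower bound holds even if $X$ is known to be uniform, the conditional density is at most $1$, and the initial curve at the level where the loss occurs is a true quantile curve.

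(b) For any rule that does not use the responses $Y_1,\dots,Y_n$, the supremum in the definition of $\Pi$ is at least $1/512$.

*Remark 4.* Without distributional assumptions the price has order $K/n$ for $K\le\sqrt n$, with no logarithmic factor. For fixed $c\in(0,1/4]$ it has order $\min(1,\log K/n)$, so there the logarithm is necessary. Part (b) shows that sorting and isotonic regression cannot be repaired by any other transformation of the curves alone.

*Remark 5.* Suppose that we have $N$ observations. Compute arbitrary $[0,1]$-valued estimates $\hat f_j$ from $N-n$ of them, and apply (2.4) with the remaining $n$. Write $R_p(g)=D_p(g,q_p)$ for the excess risk over a true quantile curve $q_p$, assumed bounded. Conditioning on the first part of the sample, Theorem 1 with $M=1$ gives

$$
E\,R_{p_j}(\hat q_j)\le E\,R_{p_j}(\hat f_j)+\frac{60}{n\Delta}. \tag{3.4}
$$

Different levels may use different methods, and the bound at level $p_j$ requires nothing of the other estimates. For a fixed set of levels, $n=\lfloor N/2\rfloor$ preserves every rate $N^{-\alpha}$ with $0<\alpha\le1$, including the parametric rate. If the risk of $\hat f_j$ varies regularly with index greater than $-1$, then $n=\lceil N/\log N\rceil$ increases it by a factor of at most $1+o(1)$.

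*Remark 6.* The choice $M=1$ needs no tuning. For equally spaced levels and unknown $c>0$ one may take $M=\max(1,\lfloor K/\log n\rfloor)$. By (A.5) below, the price is then $O(\log K\log n/n)$ as soon as $\log n\ge1/c$.

We next treat a continuum of levels. Fix a design distribution $\nu$, constants $0<c<1/2$ and $c\le C\le\infty$, and any class $\mathcal F$ of measurable $[0,1]$-valued functions. Let $\mathcal P_p$ consist of the distributions with the following properties:

(i) $X$ has distribution $\nu$;

(ii) the conditional distribution of $Y$, restricted to $[0,1]$, has a density between $c$ and $C$;

(iii) $F\{q_p(x)|x\}=p$ for all $x$, for some $q_p\in\mathcal F$.

Only the curve at level $p$ is assumed to lie in $\mathcal F$. A statistician who estimates this curve alone, from $N$ observations, has the minimax risk

$$
r_N(p)=\inf_{\hat f}\ \sup_{P\in\mathcal P_p}E\,R_p(\hat f).
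$$

**Theorem 3.** For all integers $1\le n<N$ there is an estimate $\hat q_p(x)$, based on $N$ observations and non-decreasing in $p\in(0,1)$ for every $x$, such that

$$
\sup_{P\in\mathcal P_p}E\,R_p(\hat q_p)\le r_{N-n}(p)+\frac{1100\log N}{cn}\qquad\text{for all }p\in\left[c+\tfrac1N,\,1-c-\tfrac1N\right].
$$

With $n=\lceil N/\log N\rceil$ the left-hand side is $\{1+o(1)\}\,r_N(p)$ at every $p\in(c,1-c)$ for which $r_N(p)$ varies regularly in $N$ with index greater than $-1$.

*Remark 7.* The class $\mathcal F$ may be defined by smoothness, shape, additivity, a single index or a network architecture. No separate non-crossing construction is needed for any of them. The interval $[c,1-c]$ is exactly the set of levels at which every $[0,1]$-valued function is compatible with (ii) and (iii). For $[0,1]$-valued $g$, formula (1.1) gives

$$
\tfrac c2\int(g-q_p)^2\,d\nu\le R_p(g)\le\tfrac C2\int(g-q_p)^2\,d\nu .
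$$

Hence for finite $C$ the same estimate also attains the minimax rate for the integrated squared error at these levels.

The last result makes no stochastic assumption. Write $\mathrm{KL}(G|G_0)=\int\log(dG/dG_0)\,dG$.

**Theorem 4.** Let $f_t=(f_{t1},\dots,f_{tK})\in\mathcal Y^K$ and $Y_t\in\mathbb R$, $t\ge1$, be arbitrary sequences. Let $\tilde q_t=T_t(f_t)$ be the ordered forecasts of Remark 3, which are issued before $Y_t$ is seen. For every $n$, every $j$ and every distribution function $G$ with $\mathrm{KL}(G|G_0)<\infty$,

$$
\sum_{t=1}^nL_{p_j,G}(\tilde q_{tj},Y_t)\le\sum_{t=1}^nL_{p_j,G}(f_{tj},Y_t)-\frac\Delta4\sum_{t=1}^n|G(\tilde q_{tj})-G(f_{tj})|+\frac{20\{3+\mathrm{KL}(G|G_0)\}}{\Delta}.
$$

*Remark 8.* The last term does not grow with $n$, and a level that is moved enough is strictly improved. For $\mathcal Y=[0,1]$ and uniform $G=G_0$, the loss differences are those of the check loss and the last term is $60/\Delta$. This order is optimal for equally spaced levels. Indeed, if a sequential rule has a bound $B$ for all $n$, averaging as in (2.4) gives $\Pi(n,K,0)\le B/n$. Theorem 2 with $n=K^2$ then gives $B\ge C_1K$.

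*Remark 9.* The results concern integrated or cumulative loss. They make no claim about the error at a fixed $x$. The curves (2.4) need not belong to the class from which the initial curves were taken. The constants have not been optimized.

## 4. Comparison with related methods

(a) Dette and Volgushev (2008), Chernozhukov *et al.* (2010) and Chao *et al.* (2017) obtain limit distributions for rearranged estimates. Their assumptions concern the conditional distribution, or the initial estimate, over a range of thresholds or levels. Inequality (3.4) gives no limit distribution. In return it holds in finite samples, in any dimension, and when the other curves are inconsistent.

(b) Gibbs and Tibshirani (2025) combine classifiers for different cost thresholds into one probability forecast, with error $n^{-1/2}$ up to logarithms at each threshold. This is the binary counterpart of our problem, and the idea of merging neighbouring levels along a dyadic tree appears in their work. Our improvement comes from the certain gain described in Section 2. The rates and initial weights (2.2) also make the costs of successive junctions summable, which removes the logarithm from the bound $K/n$.

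(c) Kim *et al.* (2026) show that sorting can increase a weighted sum of check losses. For data on a grid of mesh $1/m$, they construct randomized ordered forecasts that compete with $B$ forecasters under all bounded proper losses, with cumulative regret of order $\{n\log(mKB)\}^{1/2}$. They thus solve a selection problem as well as the ordering problem. On the grid, their elementary losses equal (2.5) with $G$ uniform on one cell, for which $\mathrm{KL}(G|G_0)=\log m$ when $G_0$ is uniform. For these losses Theorem 4 bounds the cost of ordering alone by $20(3+\log m)/\Delta$, for all $n$.

(d) Ding *et al.* (2025) and Liu *et al.* (2026) use unweighted isotonic regression in sequential forecasting. They control the coverage at each level and the check loss summed over the levels. Lemma 1(a) below is a weighted form of their projection inequality.

(e) The update (2.3) is the product rule of Cesa-Bianchi *et al.* (2007), with individual rates as in Gaillard *et al.* (2014). Competing with each expert under that expert's own loss was proposed by Chernov and Vovk (2009). The use of curvature to absorb a second-order term follows Wintenberger (2017). The lower bound is a multiple testing argument of the kind used for aggregation by Tsybakov (2003). In our problem the statistician may report a different curve at each level, and it is the ordering that forces a choice between the hypotheses.

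## Appendix A: Proofs

### A.1. Two lemmas

**Lemma 1.** Let $v$ be obtained from $a$ by pooling on $I$, and put $u_j=\Gamma_j(v_j)-\Gamma_j(a_j)$.

(a) For every $y\in\mathbb R$ and every non-decreasing sequence $(\tau_j)$,

$$
\sum_{j\in I}(\mathbf 1\{y\le v_j\}-\tau_j)\,u_j\le0 .
$$

(b) If $a$ is non-decreasing on $\{j\le k\}$ and on $\{j>k\}$, then $v_j\le a_j$ for $j\le k$ and $v_j\ge a_j$ for $j>k$.

*Proof.* We first show that every pool $B=\{i,\dots,i'\}$ formed by the algorithm satisfies

$$
U_h:=\sum_{j=i}^h\{\Gamma_j(v_B)-\Gamma_j(a_j)\}\le0\quad(i\le h\le i'),\qquad U_{i'}=0. \tag{A.1}
$$

Since the total is zero, this is equivalent to non-negativity of the sums over final segments. It holds for singletons. Suppose that a pool $B'$ is united with its right neighbour $B''$. The new value lies in $[v_{B''},v_{B'}]$. Hence sums over initial segments of $B'$ do not increase, and sums over final segments of $B''$ do not decrease. Every proper initial segment of $B'\cup B''$ is an initial segment of $B'$ or the complement of a final segment of $B''$. This proves (A.1).

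On a final pool the indicator in (a) is constant and the $u_j$ sum to zero. By summation by parts the pool contributes

$$
-\sum_{j=i}^{i'}\tau_ju_j=\sum_{h=i}^{i'-1}(\tau_{h+1}-\tau_h)U_h\le0,
$$

which proves (a).

For (b), note that (A.1) gives $a_{i'}\le v_B\le a_i$. If $B$ lies on one side of $k$, this forces $a_j=v_B$ throughout $B$. Otherwise $a_j\ge a_i\ge v_B$ for $j\in B$ with $j\le k$, and $a_j\le a_{i'}\le v_B$ for $j\in B$ with $j>k$. $\square$

By part (b), the input and output of every block satisfy

$$
(p_j-\tau_{Ij})(v_j-a_j)=|p_j-\tau_{Ij}|\,|v_j-a_j|. \tag{A.2}
$$

For a leaf both sides vanish.

Call the junction at $k$ *far* from its member $j$ if $|2j-2k-1|\ge M$. Call every other block containing $j$ *near* to $j$.

**Lemma 2.**

(a) Every block satisfies $\sum_{j\in I}d_{Ij}^{-2}\le4/M$.

(b) If $I$ is far from $j$, then $|p_j-\tau_{Ij}|\ge2\eta_{Ij}$. At most two blocks are near to $j$, and they have $\eta_{Ij}=M\Delta/4$. If $M=1$, the only one is the leaf $\{j\}$.

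(c) For every $j$,

$$
H_j:=\sum_{I\ni j}\frac1{\eta_{Ij}}\le\frac{20}{M\Delta},\qquad
A_j:=\sum_{I\ni j}\frac{\log(4d_{Ij}^2/M)}{\eta_{Ij}}\le\frac{20(3+\log M)}{M\Delta}.
$$

*Proof.* (a) For a leaf the sum is at most $1/M$. For a junction it is at most $2\sum_{i\ge1}\max(i,M)^{-2}\le4/M$.

(b) The spacing of the levels gives $|p_j-\tau_{Ij}|\ge\Delta|2j-2k-1|/2$, which proves the first claim. A near junction has $|k-(j-\frac12)|<M/2$. At most one multiple $k$ of $M$ satisfies this, and none does if $M=1$. Exactly one leaf contains $j$.

(c) List the junctions that contain $j$ and have $k<j$ as $k_1>k_2>\cdots$, with heights $l_1,l_2,\dots$. Since

$$
k_{r+1}<k_r<j\le k_{r+1}+2^{l_{r+1}}M,
$$

the integer $k_r$ is not a multiple of $2^{l_{r+1}}M$. Thus $l_r<l_{r+1}$, and so $l_r\ge r-1$. The difference $k_r-k_{r+1}$ is a positive multiple of $2^{l_r}M$. Therefore

$$
|2j-2k_r-1|\ge2(k_1-k_r)\ge(2^r-2)M .
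$$

The ratio $z=d_{Ij}/M$ at the $r$th of these junctions is thus at least $\max(1,2^r-2)\ge2^{r-1}$. The same argument applies to the junctions with $k\ge j$, listed in increasing order, because then $k_{r+1}-2^{l_{r+1}}M<j\le k_r<k_{r+1}$. The leaf has $z=1$.

The function $\log z/z$ is at most $1/e$ and decreases for $z\ge4$. Summing over the blocks containing $j$, we obtain

$$
\sum\frac1z\le5,\qquad \sum\frac{\log z}{z}\le2\Big(\frac2e+\sum_{i\ge2}\frac{i\log2}{2^i}\Big)<3.6 .
$$

Now $1/\eta_{Ij}=4/(M\Delta z)$ and $\log(4d_{Ij}^2/M)=\log(4M)+2\log z$. Both bounds follow, since $5\log4+7.2<15$. $\square$

### A.2. Proof of Theorem 1

*Step 1: a deterministic bound.* The update (2.3) changes $\sum_{j\in I}W_{Ij}$ by $\sum_{j\in I}(\mathbf 1\{Y_t\le v_j\}-\tau_{Ij})u_j$. This is non-positive by Lemma 1(a). The weights are positive, so Lemma 2(a) gives $W_{Ij}\le4/M$ at all times.

Fix $j$ and a block $I\ni j$, and drop these subscripts from $\eta$, $\tau$ and $d$. Let $a_t(x)$ and $v_t(x)$ be the $j$th input and output of block $I$ when $T_t$ is applied to $f(x)$. These functions depend only on the first $t-1$ observations. Put

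$$
\delta_t=v_t(X_t)-a_t(X_t),\qquad \xi_t=[\mathbf 1\{Y_t\le v_t(X_t)\}-\tau]\,\delta_t .
$$

Then $|\xi_t|\le|\delta_t|\le1$, and the bound on the weights reads

$$
\prod_{t=1}^n(1+\eta\xi_t)\le4d^2/M. \tag{A.3}
$$

*Step 2: an exponential moment.* Let $E_t$ denote conditional expectation given the first $t-1$ observations. Define

$$
\zeta_t=E_t\xi_t-2\eta E_t\delta_t^2,\qquad Z_I=\sum_{t=1}^n\zeta_t .
$$

For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Hence $E_t(1+\eta\xi_t)^{-1}\le\exp(-\eta\zeta_t)$. By successive conditioning, $\exp(\eta Z_I)\prod_t(1+\eta\xi_t)^{-1}$ has expectation at most $1$. Together with (A.3), this gives $E\exp(\eta Z_I)\le4d^2/M$.

Apply Hölder's inequality with the exponents $\eta_{Ij}H_j$, whose reciprocals sum to $1$. This yields

$$
E\exp\Big(\frac1{H_j}\sum_{I\ni j}Z_I\Big)\le\exp(A_j/H_j). \tag{A.4}
$$

*Step 3: the risk.* For $a,v\in[0,1]$, in either order, condition (3.1) implies

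$$
\int_a^v\{F(y|x)-p_j\}\,dy\le\{F(v|x)-p_j\}(v-a)-\tfrac c2(v-a)^2 .
$$

Using (1.1), (A.2) and $\delta_t^2\le|\delta_t|$, we find

$$
\begin{aligned}
D_{p_j}(v_t,a_t)&\le E_t\xi_t-|p_j-\tau|\,E_t|\delta_t|-\tfrac c2E_t\delta_t^2\\
&\le\zeta_t+\big(2\eta-|p_j-\tau|-\tfrac c2\big)E_t\delta_t^2 .
\end{aligned}
$$

By Lemma 2(b), the last term is non-positive for far blocks. It is at most $(M\Delta-c)_+/2$ for each of the at most two near blocks. If $M=1$, the near block is a singleton and has $\delta_t=0$.

The terms $D_{p_j}(v_t,a_t)$ telescope over the blocks containing $j$. Since $D_{p_j}$ is convex in its first argument, averaging over $t$ gives

$$
D_{p_j}(\hat q_j,f_j)\le\frac1n\sum_{I\ni j}Z_I+b .
$$

By (A.4) and Jensen's inequality, $E\sum_IZ_I\le A_j$. By (A.4) and Markov's inequality, $P(\sum_IZ_I>A_j+uH_j)\le e^{-u}$. Lemma 2(c) completes the proof. $\square$

### A.3. Proof of Theorem 2

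Put

$$
h(s)=\frac{\log(2+sK)}{s},\qquad s_n=\sqrt{\frac{\log(2+K/\sqrt n)}{n}} .
$$

The function $h$ is decreasing on $(0,\infty)$. We shall use the inequalities

$$
0.8\,s_n\le h(s_n)/n\le2s_n .
$$

To verify them, write $x=K/\sqrt n$ and $\ell=\log(2+x)$, so that $h(s_n)/(ns_n)=\log(2+x\sqrt\ell)/\ell$. We have $0.8\le\sqrt\ell\le2+x$. The upper bound follows from $2+x(2+x)\le(2+x)^2$. The lower bound follows from $\log(2+0.8x)\ge0.8\,\ell$, which holds by concavity.

*Upper bound.* Here $\Delta=1/(K+1)$. For $s\in(0,1]$ take $M=\max(1,\lfloor sK\rfloor)$. Then $M\Delta\ge s/3$ and $3+\log M\le6\log(2+sK)$. Moreover $M\Delta\le s$ if $M>1$. Thus (3.2) gives

$$
E\,D_{p_j}(\hat q_j,f_j)\le\frac{360\,h(s)}{n}+(s-c)_+ . \tag{A.5}
$$

The choice $s=c$, when $c>0$, gives the second term of (1.2). The choice $s=s_n$, when $s_n\le1$, gives $721s_n$. The choice $M=1$ in (3.2) gives $90K/n$. Finally, $D_p\le1$ for all $[0,1]$-valued curves.

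*Lower bound: construction.* Let

$$
s=\min\{\tfrac14,\max(1/K,c,s_n)\},\qquad m=\max(2,\lfloor sK\rfloor),\qquad \mu=\min\Big\{1,\frac{\log m}{14ns^2}\Big\}.
$$

Then $c\le s\le1/4$. Let $S$ index $m$ levels closest to $1/2$. For $j\in S$ we have $|p_j-\frac12|\le s$. Indeed, this distance is at most $m\Delta/2\le s/2$ if $m=\lfloor sK\rfloor$, and at most $\min(1/K,1/4)$ if $m=2$.

Let $X$ be uniform on $[0,1]$. For $x>\mu$, put $f_j(x)=p_j$ and let $Y$ be uniform on $[0,1]$ under all the distributions below. For $x\le\mu$, let $f_j(x)$, $j\in S$, be the first $m$ binary digits of $x/\mu$, and put $f_j(x)=0$ for $j\notin S$. Given $X\le\mu$, these digits are independent and uniform on $\{0,1\}$.

For $j\in S$ define $P_j$ as follows. Given $X=x\le\mu$, the response is uniform on each of the intervals $[-1,0)$, $[0,1]$ and $(1,2]$, with respective masses

$$
p_j-sf_j(x),\qquad s,\qquad 1-p_j-s\{1-f_j(x)\}.
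$$

These masses are non-negative because $p_j\in[1/4,3/4]$. For $x\le\mu$ and $y\in[0,1]$ we have

$$
F(y|x)=p_j+s\{y-f_j(x)\}.
$$

Hence $P_j$ satisfies (3.1), has conditional density at most $1$, and has $f_j$ as a $p_j$-quantile curve. Write $R_j(g)=D_{p_j}(g,f_j)$, computed under $P_j$. The inner integral in (1.1) is then non-negative for every $x$.

*Lower bound: separation.* Let $g_1\le\dots\le g_K$ and take $i<j$ in $S$. The event $\{X\le\mu,\ f_i(X)=1,\ f_j(X)=0\}$ has probability $\mu/4$. On this event $g_i(X)\le1/2$ or $g_j(X)\ge1/2$. The inner integral in $R_i(g_i)$ or in $R_j(g_j)$ is therefore at least $s/8$, and

$$
R_i(g_i)+R_j(g_j)\ge\mu s/32 .
$$

It follows that, for any rule, the events $\Omega_j=\{R_j(\hat q_j)<\mu s/64\}$, $j\in S$, are disjoint. Any auxiliary randomization is included in the sample.

*Lower bound: testing.* Define $P_0$ like $P_j$, but with masses $(1-s)/2$, $s$ and $(1-s)/2$. Then

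$$
\chi^2(P_j,P_0)=\frac{4\mu}{1-s}\Big\{\big(p_j-\tfrac12\big)^2+\frac{s^2}4\Big\}\le7\mu s^2,
$$

so $\{1+\chi^2(P_j,P_0)\}^n\le\sqrt m$. Two applications of the Cauchy–Schwarz inequality give

$$
\frac1m\sum_{j\in S}P_j^n(\Omega_j)\le\frac{m^{1/4}}m\sum_{j\in S}P_0^n(\Omega_j)^{1/2}\le m^{-1/4}<\frac67 .
$$

Thus for some $j\in S$ the expectation of $R_j(\hat q_j)$ under $P_j$ is at least $\mu s/448$.

It remains to compare $\mu s$ with $\psi$. Since $\log(2+sK)\le\log(m+3)\le3\log m$, we have

$$
\mu s\ge\min\{s,\ h(s)/(42n)\}.
$$

Here $s\ge\min(1/4,s_n)\ge\psi/4$. By monotonicity, $h(s)\ge h\{\max(1/K,c,s_n)\}\ge0.8\,n\psi$. Hence $\mu s\ge\psi/53$, which proves (a).

For (b), use the same construction with $s=1/4$ and $\mu=1$. If the rule ignores the responses, the probabilities of the events $\Omega_j$ are the same under all the distributions. Some $\Omega_j$ therefore has probability at most $1/2$. The corresponding expected loss is at least $\mu s/128=1/512$. $\square$

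### A.4. Proof of Theorem 3

Truncation to $[0,1]$ does not increase $R_p$, so we consider only $[0,1]$-valued estimates. For these, $0\le R_p\le1$.

*Step 1: changing the level.* Suppose that $p\in[c+\frac1{2N},1-c-\frac1{2N}]$ and $|p'-p|\le N^{-3}$. We claim that every estimate $\hat f$ based on $N-n$ observations satisfies

$$
\sup_{P\in\mathcal P_p}E\,R_p(\hat f)\le\sup_{P\in\mathcal P_{p'}}E\,R_{p'}(\hat f)+\frac2N. \tag{A.6}
$$

Let $P\in\mathcal P_p$ have quantile curve $q\in\mathcal F$. Put $p''=1-c$ if $p'\ge p$, and $p''=c$ otherwise. Let $P''$ have design $\nu$ and conditional density $c$ on $[0,1]$. Give it conditional mass $p''-cq(x)$ on $[-1,0)$ and $1-p''-c\{1-q(x)\}$ on $(1,2]$. Both masses are non-negative, and $P''\in\mathcal P_{p''}$ with curve $q$.

Put $\lambda=(p'-p)/(p''-p)\in[0,2N^{-2}]$. The mixture $P'=(1-\lambda)P+\lambda P''$ belongs to $\mathcal P_{p'}$, again with curve $q$. Denote the excess risks for $(P,p)$, $(P',p')$ and $(P'',p'')$ by $R$, $R'$ and $R''$. Formula (1.1) gives

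$$
R'=(1-\lambda)R+\lambda R''\ge R-\lambda .
$$

The total variation distance between the laws of the samples from $P$ and $P'$ is at most $(N-n)\lambda$. Hence $E_PR(\hat f)\le E_{P'}R'(\hat f)+N\lambda$, which proves (A.6).

*Step 2: the estimate.* Take $K=N^3-1$ and $p_j=j/N^3$. For each $p_j\in[c,1-c]$, choose an estimate $\hat f_j$ from the first $N-n$ observations whose maximal risk over $\mathcal P_{p_j}$ is at most $r_{N-n}(p_j)+1/N$. Put $\hat f_j=0$ at the other levels. Apply (2.4) with the last $n$ observations and $M=\max(1,\lfloor cK\rfloor)$. Define $\hat q_p=\hat q_j$, where $j=\min(\lceil pN^3\rceil,K)$. This is non-decreasing in $p$.

Let $p\in[c+\frac1N,1-c-\frac1N]$. Then $|p_j-p|\le N^{-3}\le1/(2N)$, so (A.6) applies both to $(p,p_j)$ and to $(p_j,p)$. The second application gives $r_{N-n}(p_j)\le r_{N-n}(p)+2/N$. The first then gives

$$
\sup_{P\in\mathcal P_p}E\,R_p(\hat f_j)\le r_{N-n}(p)+\frac5N .
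$$

By (1.1),

$$
R_p(\hat q_j)\le R_p(\hat f_j)+D_{p_j}(\hat q_j,\hat f_j)+N^{-3}.
$$

Every $P\in\mathcal P_p$ satisfies (3.1), and $2+cK\le N^3$. Conditionally on the first part of the sample, (A.5) with $s=c$ therefore bounds the expectation of the middle term by $1080\log N/(cn)$. Since $6/N\le20\log N/(cn)$, the first assertion follows.

For $n=\lceil N/\log N\rceil$, regular variation gives $r_{N-n}(p)/r_N(p)\to1$. An index greater than $-1$ gives $\log^2N/N=o\{r_N(p)\}$. The matching lower bound $r_N(p)$ holds by definition. $\square$

### A.5. Proof of Theorem 4

The update (2.6) changes $\sum_{j\in I}\int W_{Ij}\,dG_0$ by

$$
\sum_{j\in I}(\mathbf 1\{Y_t\le v_j\}-\tau_{Ij})\{\Gamma_j(v_j)-\Gamma_j(a_j)\}.
$$

By Lemmas 1(a) and 2(a), it follows that $\int W_{Ij}\,dG_0\le4$ at all times.

The leaves are singletons and change nothing. Fix $j$ and a junction $I\ni j$, and drop these subscripts. Let $a_t$ and $v_t$ be the $j$th input and output at step $t$, and let $W$ be the weight function after step $n$. Put

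$$
\chi_t(y)=\mathbf 1\{y<v_t\}-\mathbf 1\{y<a_t\}.
$$

By Lemma 1(b), $(p_j-\tau)\chi_t=|p_j-\tau||\chi_t|$. By Lemma 2(b), $|p_j-\tau|-\eta\ge\eta\ge\Delta/4$. The inequality $\log(1+z)\ge z-z^2$, valid for $z\ge-1/2$, now gives for every $y$

$$
\frac1\eta\log\{d^2W(y)\}\ge\sum_{t=1}^n\Big[(\mathbf 1\{Y_t\le v_t\}-p_j)\chi_t(y)+\frac\Delta4|\chi_t(y)|\Big]. \tag{A.7}
$$

We integrate this inequality with respect to $G$. On the left, Jensen's inequality gives

$$
\int\log(d^2W)\,dG\le\log\int d^2W\,dG_0+\mathrm{KL}(G|G_0)\le\log(4d^2)+\mathrm{KL}(G|G_0).
$$

On the right, $G$ is continuous because it is absolutely continuous with respect to $G_0$. Hence $\int\chi_t\,dG=G(v_t)-G(a_t)$ and $\int|\chi_t|\,dG=|G(v_t)-G(a_t)|$. Moreover, $\mathbf 1\{Y_t\le v_t\}-p_j$ is a subgradient of $z\mapsto\rho_{p_j}\{G(Y_t)-z\}$ at $z=G(v_t)$. Thus (A.7) implies

$$
\sum_{t=1}^n\Big[L_{p_j,G}(v_t,Y_t)-L_{p_j,G}(a_t,Y_t)+\frac\Delta4|G(v_t)-G(a_t)|\Big]\le\frac{\log(4d^2)+\mathrm{KL}(G|G_0)}{\eta}.
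$$

Sum over the junctions containing $j$. The loss differences telescope, and for each $t$ the absolute displacements add up to at least $|G(\tilde q_{tj})-G(f_{tj})|$. The right-hand sides add up to at most $A_j+H_j\,\mathrm{KL}(G|G_0)$. Lemma 2(c) with $M=1$ gives the assertion. $\square$
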